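# The reach of exact tests in Gaussian spatial regression with unknown covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigen sign-flip test for spatial regression is exact under Gaussian errors when all admissible covariance matrices share their eigenvectors. We ask how rich the covariance model can be when they do not. The model has Gaussian errors, $N$ residual contrasts, and a covariance matrix in an arbitrary linear space of dimension $L$. We split the score into pieces that are uncorrelated under every matrix of the space, and flip their signs. The test is exact in finite samples, conditionally on the covariate. Suppose that the covariate is a linear transform of independent variables with bounded fourth moments and has effective rank $r\le N$. If $L=o(r)$, the test attains the local power of a working generalized least squares test whose true variance is known, for all covariances within a bounded factor of the working one. This order is sharp. Unless two contrasts are uncorrelated throughout the model, no exact test based on the contrasts has power above twice its level, and this is the generic situation when $L\ge 2N-1$. Asymptotically valid tests, in contrast, exist up to $L=o(r^2)$. For Matérn errors with a nugget, and with range, anisotropy, smoothness and variance ratio unknown in a compact set, an adaptive version has size error $O(e^{-n^c})$ at any $n$ locations. It has oracle local power when $r$ exceeds a suitable power of $n$.

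*Keywords:* Matérn covariance, phase retrieval, sign-flip test, similar test, variance components.

*2020 MSC:* Primary 62G09, 62F03, Secondary 62M30

## 1. Introduction

This work determines, up to a constant factor, how many covariance parameters can be left unknown in a Gaussian spatial regression if a coefficient is to be tested exactly and with little loss of power. A test is called exact, or similar, when its size equals the nominal level at every value of these parameters.

The starting point is the eigen sign-flip test of Ferraccioli, Sangalli and Finos [7] for spatial regression with differential regularization [19]. It modifies the sign-flip score test of [9] by flipping the residuals in the eigenbasis of the smoothing matrix, so that the flips leave the variance of the statistic unchanged. The test is extended to other smoothers in [8], and adjusted for regularization bias in [4]. The guarantees in these works are asymptotic. If the spatial field is treated as a Gaussian random effect, however, the test is exact, because one basis diagonalizes all the covariance matrices of the model. This property is lost with an unknown range or anisotropy, with several penalties, or with unequal noise variances. The rainfall analysis of [7], where the anisotropy is estimated, is such a case.

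In these situations one usually relies on approximations [12], or on asymptotic randomization arguments [3, 11, 25]. Other procedures bound the size without attaining it [2, 17]. Exact tests built from independent linear contrasts go back to Scheffé [20], and are available in various mixed models [13, 21]. The general theory of similar tests [16, 26] mostly concerns exponential families of fixed dimension. To our knowledge, none of these works says how large a covariance model can be when there is a single realization of the field and no common eigenbasis.

Here we show that a common eigenbasis is not needed. Let the $N$ residual contrasts have a covariance matrix in a linear space of dimension $L$. Let the covariate be a linear transform of independent variables, as Gaussian fields and independently assigned treatments are, with effective rank $r$. We obtain the following results.

1. For **every** such space there is an exact sign-flip test. If $L=o(r)$, it has asymptotically the local power of a working generalized least squares (GLS) test calibrated with the true covariance, provided that the two covariances are within a bounded factor (Theorems 1 and 2).
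2. Nontrivial exact tests that are symmetric in the data exist if and only if two contrasts are uncorrelated under the whole model. For generic spaces with $L\ge2N-1$ there is no such pair, and **no exact test** based on the contrasts has power above $2\alpha$ at level $\alpha$ (Theorem 4).
3. Asymptotic validity persists up to $L=o(r^2)$ (Proposition 2). Exact and asymptotic inference therefore break down at different orders.
4. For Matérn errors with a nugget and parameters in a compact set, a sign-flip test has a size error that is exponentially small in a power of $n$, at arbitrary locations. It has oracle GLS local power when $r$ grows polynomially (Theorem 5). For well separated locations and a Matérn covariate, this covers the smoothness range in which [5] proves that the coefficient is consistently estimable (Proposition 3).

Two ideas are borrowed from other areas. Successive orthogonalization with respect to a space of matrices is used in [14, 15] to construct quantum codes. We apply it to independent parts of the covariate, which allows the pieces to add up almost to the score. The absence of an uncorrelated pair is the injectivity condition of real phase retrieval, and the count $2N-1$ is known in that setting [1, 24]. What we add is its equivalence with the nonexistence of exact tests.

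Section 2 introduces the model and the splits of the score, and Section 3 studies their properties. Section 4 presents the tests and the impossibility result. Section 5 applies the theory to spatial covariance models, and Section 6 discusses its limits.

## 2. Model

Let $z\in\mathbb R^n$ be observed at locations $p_1,\dots,p_n\in\mathbb R^d$, with
$$z=w\beta+X\gamma+e .$$
Here $w$ is the covariate of interest and $X$ is a fixed matrix of rank $q$. The error $e$, which contains the spatial field and the noise, is centered Gaussian and independent of $w$. A deterministic field is allowed if it lies in the span of $X$.

Let the columns of $B$ be an orthonormal basis of the orthogonal complement of that span. Setting $N=n-q$, $y=B^\top z$ and $x=B^\top w$, we have
$$y\sim\mathcal N_N(\beta x,\Sigma). \tag{1}$$
We test $\beta=0$ at level $\alpha\in(0,1/2]$. Other null values are handled by subtracting a multiple of $x$. A test is a function $\varphi(y)\in[0,1]$, which may depend on $x\ne0$. Probabilities are conditional on $x$ unless stated otherwise.

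### 2.1. Covariance family

Let $\mathcal L$ be a linear space of symmetric $N\times N$ matrices, of dimension $L$, whose set $\mathcal L_+$ of positive definite elements is not empty. A test is *exact* if $E_{0,\Sigma}\varphi=\alpha$ for all $\Sigma\in\mathcal L_+$.

We write $\|v\|_\Sigma^2=v^\top\Sigma v$ and $\mathcal I(\Sigma)=x^\top\Sigma^{-1}x$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $C,c$ denote positive constants that may change from line to line. For a standard normal $Z$, put
$$\mathcal P(b)=P(|Z+b|>z_{1-\alpha/2}).$$
The oracle GLS test, which knows $\Sigma$, has power $\mathcal P(b)$ at $\beta=b\,\mathcal I(\Sigma)^{-1/2}$.

### 2.2. Splits of the score

Fix positive definite working covariances $\Sigma_1,\dots,\Sigma_K$, and put $\mathcal I_k=\mathcal I(\Sigma_k)$. The basic case is $K=1$. A *split* is an array of vectors $v_{jk}\in\mathbb R^N$, with rows $j\le m$ and columns $k\le K$, such that
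$$v_{ik}^\top Mv_{jk'}=0\qquad\text{for all } M\in\mathcal L,\ i\ne j,\ \text{and all } k,k' . \tag{2}$$
Its *defect* is $D=\max_kD_k$, where
$$D_k=\frac{\big\|\sum_jv_{jk}-\Sigma_k^{-1}x\big\|_{\Sigma_k}^2}{\mathcal I_k}+\frac{\sum_j\|v_{jk}\|_{\Sigma_k}^4}{\mathcal I_k^2}. \tag{3}$$
A small defect means that the pieces $v_{jk}^\top y$ nearly add up to the working score $x^\top\Sigma_k^{-1}y$, and that none of them dominates. By (2), at most $N$ rows are nonzero, so a split of least defect exists by compactness. The defect does not involve $y$.

The construction of [7] is a special case. Take $q=0$, and let $\Psi$ be the basis matrix and $P$ the penalty matrix, assumed invertible. The random effect formulation has $\mathcal L=\operatorname{span}\{I,\Psi P^{-1}\Psi^\top\}$. The residuals of the smoother are $\Sigma_1^{-1}y$, with $\Sigma_1=I+\Psi P^{-1}\Psi^\top/(n\lambda)$. If $u_j$ are orthonormal eigenvectors of the smoothing matrix, the vectors $(u_j^\top\Sigma_1^{-1}x)u_j$ form a split.

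## 3. Asymptotic properties

We first show that splits of small defect exist for every $\mathcal L$ of moderate dimension. The following assumption is used only for power.

**Assumption 1.** We have $x=A\xi$, where $A$ is a fixed matrix and the entries of $\xi$ are independent, with mean 0, variance 1 and fourth moments at most a fixed $\mu\ge3$.

Put $\Gamma=AA^\top$, and define the effective ranks
$$r(\Sigma)=\frac{\operatorname{tr}(\Sigma^{-1}\Gamma)}{\lambda_{\max}(\Sigma^{-1}\Gamma)},\qquad r=\min_k r(\Sigma_k).$$
Expanding the powers gives, for vectors $b_i$ and a symmetric matrix $M$,
$$E\Big|\sum_i\xi_ib_i\Big|^4\le\mu\Big(\sum_i|b_i|^2\Big)^2,\qquad \operatorname{Var}(\xi^\top M\xi)\le\mu\|M\|_F^2. \tag{4}$$

**Theorem 1.** *Under Assumption 1, for every $\mathcal L$ and every $t\in(0,1]$, the least defect satisfies*
$$P(D>t)\le\frac{14\mu K}{t}\Big(\frac{LK}{r}\Big)^{1/3},$$
*where the probability refers to $x$.*

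**Proof.** We may assume $LK\le r$. Rescaling $\Sigma_k$, and column $k$ inversely, changes neither (2) nor (3). We may thus assume $\lambda_{\max}(\Sigma_k^{-1}\Gamma)=1$, so that $\operatorname{tr}(\Sigma_k^{-1}\Gamma)=r_k:=r(\Sigma_k)$.

Assign the columns $a_i$ of $A$ independently and uniformly to $m$ groups, and let $x_j$ be the sum of $a_i\xi_i$ over group $j$. Given the groups, the $x_j$ are independent and centered, with covariances at most $\Gamma$, and $\sum_jx_j=x$.

We build the rows in order. Let
$$W_j=\{v:\ v^\top Mv_{ik}=0\ \text{ for all } M\in\mathcal L,\ i<j,\ k\le K\},$$
which has codimension at most $LK(j-1)$. Let $v_{jk}$ be the projection of $\Sigma_k^{-1}x_j$ on $W_j$ in the norm $\|\cdot\|_{\Sigma_k}$. Then (2) holds.

Put $e_{jk}=\Sigma_k^{-1}x_j-v_{jk}$, and condition on the groups and on $x_1,\dots,x_{j-1}$, which determine $W_j$. The vector $\Sigma_k^{1/2}e_{jk}$ is then an orthogonal projection, of rank at most $LK(j-1)$, of the centered vector $\Sigma_k^{-1/2}x_j$, whose covariance is at most $I$. Hence the $e_{jk}$ are martingale differences in $j$, and
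$$E\Big\|\sum_je_{jk}\Big\|_{\Sigma_k}^2=\sum_jE\|e_{jk}\|_{\Sigma_k}^2\le LKm^2/2 .$$

Next, $\|v_{jk}\|_{\Sigma_k}^2\le x_j^\top\Sigma_k^{-1}x_j$. The numbers $t_i=a_i^\top\Sigma_k^{-1}a_i$ are at most 1 and sum to $r_k$. Two columns fall in the same group with probability $1/m$, so (4) gives
$$E\sum_j\|v_{jk}\|_{\Sigma_k}^4\le\mu\Big(\sum_it_i^2+\frac{r_k^2}{m}\Big)\le\mu\Big(r_k+\frac{r_k^2}m\Big).$$

Finally, $\mathcal I_k$ has mean $r_k$ and, by (4), variance at most $\mu r_k$. Thus $P(\mathcal I_k<r_k/2)\le4\mu/r$, while
$$E\big[D_k1\{\mathcal I_k\ge r_k/2\}\big]\le\frac{LKm^2}{r}+4\mu\Big(\frac1m+\frac1r\Big).$$
With $\delta=(LK/r)^{1/3}$ and $m=\lceil1/\delta\rceil$, the right side is at most $(4+8\mu)\delta\le10\mu\delta$. Markov's inequality and a union bound over $k$ complete the proof. □

**Remark 1.** The split of least defect does not require knowledge of $A$. When $A$ and $\xi$ are available, for instance for a Gaussian covariate with known covariance, the proof constructs by linear algebra a split that obeys the same bound.

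We also need some bounds for the pieces in one column of a split. Dropping the column index, set
$$T_j=v_j^\top y,\quad \sigma_j=\|v_j\|_\Sigma,\quad V=\sum_j\sigma_j^2,\quad h=\frac{\sum_j\sigma_j^4}{V^2},\quad \hat V=\sum_jT_j^2,\quad \hat h=\frac{\sum_jT_j^4}{\hat V^2}.$$

**Lemma 1.** *Let $\Sigma\in\mathcal L_+$, $V>0$ and $\beta^2\mathcal I(\Sigma)\le c_0$. There is a constant $C$, depending only on $c_0$, such that for all $\eta>0$*
$$E|\hat V/V-1|\le Ch^{1/2},\qquad E\sum_jT_j^4\le ChV^2,\qquad P(\hat h\le\eta)\le C\big(\eta^{1/2}/h\big)^{1/3}.$$

**Proof.** Discard the zero vectors. By (2), $T_j=\sigma_j(Z_j+\mu_j)$, with $Z_j$ independent standard normal and $\mu_j=\beta x^\top v_j/\sigma_j$. The vectors $v_j/\sigma_j$ are orthonormal for $\|\cdot\|_\Sigma$, so Bessel's inequality gives $\sum_j\mu_j^2\le\beta^2\|\Sigma^{-1}x\|_\Sigma^2\le c_0$.

Since $\max_j\sigma_j^2\le h^{1/2}V$, we obtain $0\le E\hat V-V\le c_0h^{1/2}V$. Moreover $\operatorname{Var}\hat V\le(2+4c_0)hV^2$ and $ET_j^4\le C\sigma_j^4$. The first two bounds follow.

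Some $j$ has $\sigma_j^2\ge hV$, and $\hat h\le\eta$ implies $T_j^2\le\eta^{1/2}\hat V$. For every $s>0$, therefore,
$$P(\hat h\le\eta)\le P(\hat V>sV)+P(T_j^2\le\eta^{1/2}sV)\le\frac{1+c_0}{s}+\Big(\frac{\eta^{1/2}s}{h}\Big)^{1/2}.$$
Taking $s=(h/\eta^{1/2})^{1/3}$ gives the third bound. □

## 4. Hypothesis testing

We now turn splits into tests, first with one working covariance and then with several. We then show that the restriction on $L$ cannot be removed by any other method. Limits refer to sequences of models in which $N$, $\mathcal L$, $x$ and the working covariances may all vary.

### 4.1. Split sign-flip score test

Let $T_{jk}=v_{jk}^\top y$. Let $\hat k$ be a column index, chosen by a rule that is unaffected by changing the sign of any row of $(T_{jk})$. For $\pi$ uniform on $\{-1,1\}^m$, put
$$T_\pi=\sum_j\pi_jT_{j\hat k},\qquad T^{obs}=\sum_jT_{j\hat k}.$$
The test rejects when $|T^{obs}|$ exceeds the $1-\alpha$ quantile of $|T_\pi|$ given the data. At equality it randomizes, so that the rejection probability averaged over all flips is $\alpha$.

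**Proposition 1.** *For every $x$ and every split, the test is exact.*

**Proof.** Under the null hypothesis and any $\Sigma\in\mathcal L_+$, the rows of $(T_{jk})$ are centered, jointly Gaussian and, by (2), uncorrelated. Their joint law is thus invariant under sign changes of the rows, and these do not alter $\hat k$. A randomization test over a finite group that preserves the null law has size exactly $\alpha$ [10]. □

For $K=1$, the working GLS estimator has variance $V^\circ=\|\Sigma_1^{-1}x\|_\Sigma^2/\mathcal I_1^2$. The test that standardizes it by this unknown variance has power $\mathcal P(b)$ at $\beta=b\sqrt{V^\circ}$. This is the oracle GLS power when $\Sigma$ is proportional to $\Sigma_1$.

**Theorem 2.** *Let $K=1$ and $D\to0$, and fix $\kappa$ and $b_0$. Then*
$$E_{\beta,\Sigma}\varphi-\mathcal P(b)\to0\qquad\text{at }\beta=b\sqrt{V^\circ}, \tag{5}$$
*uniformly over $|b|\le b_0$ and over the $\Sigma\in\mathcal L_+$ such that $s\Sigma_1\preceq\Sigma\preceq\kappa s\Sigma_1$ for some $s>0$. Under Assumption 1 with $L=o(r)$, the split of least defect satisfies this conclusion in probability over $x$.*

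**Proof.** Take any sequence of admissible $(b,\Sigma)$, and scale it so that $s=1$. Put $v=\sum_jv_j$ and $v^\circ=\Sigma_1^{-1}x$. Since $\mathcal I_1\le\|v^\circ\|_\Sigma^2$, definition (3) gives
$$\|v-v^\circ\|_\Sigma^2\le\kappa D\|v^\circ\|_\Sigma^2,\qquad|x^\top v-\mathcal I_1|\le D^{1/2}\mathcal I_1,\qquad\sum_j\sigma_j^4\le\kappa^2D\|v^\circ\|_\Sigma^4. \tag{6}$$
By (2), $V=\|v\|_\Sigma^2$, and hence $h=O(D)$.

Rescale the split so that $x^\top v=1$, which does not affect the test. Then $T^{obs}\sim\mathcal N(\beta,V)$ and $V/V^\circ\to1$. Moreover $V^\circ\le\kappa/\mathcal I_1$ and $\mathcal I(\Sigma)\le\mathcal I_1$, so $\beta^2\mathcal I(\Sigma)\le\kappa b_0^2$. Lemma 1 yields $\hat V/V\to1$ and $\hat h\to0$ in probability.

By the Berry–Esseen theorem, the conditional distribution function of $T_\pi/\hat V^{1/2}$ is within $C\max_j|T_j|/\hat V^{1/2}\le C\hat h^{1/4}$ of the standard normal one. The critical value is therefore $V^{1/2}\{z_{1-\alpha/2}+o_P(1)\}$, which proves (5). The last claim follows from Theorem 1. □

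The matrices of $\mathcal L$ need not commute, be sparse, or be consistently estimable. By applying the theorem to arbitrary sequences, we also see that for each $\varepsilon>0$ there is $c>0$ such that $L\le cr$ makes the error in (5) at most $\varepsilon$, with probability at least $1-\varepsilon$.

### 4.2. Adaptive split sign-flip score test

The working covariance can be selected from the data without losing exactness. If $D\ge1$, set $\hat k=1$. Otherwise $\sum_jx^\top v_{jk}>0$ for every $k$, and we rescale each column so that this sum is 1. Then $\hat\beta_k=\sum_jT_{jk}$ is unbiased for $\beta$, with variance $V_k$. Here $V_k,h_k,\hat V_k,\hat h_k$ are the quantities of Lemma 1 for column $k$.

Call column $k$ *eligible* if $\hat h_k\le D^{1/2}$. Let $\hat k$ minimize $\hat V_k$ among the eligible columns, taking the first in case of ties and $\hat k=1$ if there is none. This rule depends only on the $T_{jk}^2$, so Proposition 1 applies.

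**Theorem 3.** *Suppose that $D\to0$, $\log K=o(\log(1/D))$ and $\varepsilon\log(2K)\to0$. Then*
$$E_{\beta,\Sigma}\varphi-\mathcal P(b)\to0\qquad\text{at }\beta=b\,\mathcal I(\Sigma)^{-1/2},$$
*uniformly over $|b|\le b_0$ and over the $\Sigma\in\mathcal L_+$ such that $s\Sigma_{k^*}\preceq\Sigma\preceq(1+\varepsilon)s\Sigma_{k^*}$ for some $k^*$ and $s>0$. Under Assumption 1, if $r/L\to\infty$ and $\log K=o(\log(r/L))$, the two conditions on $D$ hold in probability for the split of least defect.*

**Proof.** Write $\mathcal I=\mathcal I(\Sigma)$. Applying (6) to column $k^*$, with $\kappa=1+\varepsilon$, gives
$$V_{k^*}\mathcal I\le1+C(\varepsilon+D^{1/2}),\qquad h_{k^*}\le CD .$$
By Lemma 1, $\hat h_{k^*}=O_P(D)$, so $k^*$ is eligible with probability tending to one.

Lemma 1 also controls every other column. If $h_k>D^{1/8}$, column $k$ is eligible with probability at most $CD^{1/24}$. If $h_k\le D^{1/8}$, then
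$$P\big(|\hat V_k/V_k-1|>D^{1/48}\big)\le CD^{1/24}.$$
Since $KD^{1/24}\to0$, with probability tending to one all eligible columns satisfy $|\hat V_k/V_k-1|\le D^{1/48}$. On this event, if $k^*$ is eligible, $\hat k$ belongs to the deterministic set
$$\mathcal K=\{k:\ V_k\mathcal I\le1+C(\varepsilon+D^{1/48})\}.$$

Let $\hat\beta=x^\top\Sigma^{-1}y/\mathcal I$. It has covariance $1/\mathcal I$ with each $\hat\beta_k$, so $\hat\beta_k-\hat\beta$ is centered normal with variance $V_k-1/\mathcal I\ge0$. The Gaussian maximal inequality gives
$$E\max_{k\in\mathcal K}\mathcal I^{1/2}|\hat\beta_k-\hat\beta|\le C\{(\varepsilon+D^{1/48})\log(2K)\}^{1/2}\to0 .$$
Thus $\mathcal I^{1/2}(T^{obs}-\hat\beta)\to0$, $\hat V_{\hat k}\mathcal I\to1$ and $\hat h_{\hat k}\to0$ in probability. The Berry–Esseen argument of Theorem 2 concludes.

For the last claim, apply Theorem 1 with $t=(L/r)^{1/4}$. □

### 4.3. Limits of exact testing

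Call two nonzero vectors $u,v\in\mathbb R^N$ an *uncorrelated pair* if $u^\top Mv=0$ for all $M\in\mathcal L$. This is the least that a sign-flip of two pieces requires. The next result shows that every nontrivial exact two-sided test requires it too.

**Theorem 4.** *Let $\mathcal C\subset\mathcal L_+$ have nonempty interior in $\mathcal L$.*

*(a) There is no uncorrelated pair if and only if every test of size exactly $\alpha$ on $\mathcal C$ satisfies $\varphi(y)+\varphi(-y)=2\alpha$ almost everywhere. In that case, for all $x$, $\beta$ and $\Sigma$,*
$$E_{\beta,\Sigma}\varphi+E_{-\beta,\Sigma}\varphi=2\alpha .$$
*In particular the power never exceeds $2\alpha$, and it is identically $\alpha$ if $\varphi(y)=\varphi(-y)$.*

*(b) Let $\theta\mapsto M_\theta$ be real analytic on a connected open subset of $\mathbb R^s$, with values spanning all symmetric $N\times N$ matrices. If $J\ge2N-1$, then for almost every $(\theta_1,\dots,\theta_J)$ no space containing $M_{\theta_1},\dots,M_{\theta_J}$ has an uncorrelated pair.*

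The identity map on the symmetric matrices is allowed in (b). Hence almost every space of dimension $L\ge2N-1$ has no uncorrelated pair.

**Proof.** (a) If $u,v$ is an uncorrelated pair, the test $2\alpha\,1\{(u^\top y)(v^\top y)>0\}$ is exact, even and not constant.

Suppose now that there is no pair. After a linear change of coordinates, $I$ is an interior point of $\mathcal C$. The function
$$g(y)=\tfrac12\{\varphi(y)+\varphi(-y)\}-\alpha$$
is bounded and even, and $E_{0,\Sigma}\,g=0$ on $\mathcal C$. Let $\hat g$ be its Fourier transform as a tempered distribution. Take a basis $M_1,\dots,M_L$ of $\mathcal L$, and put $Q(\omega)=(\omega^\top M_l\omega)_{l\le L}$. The function
$$t\mapsto\big\langle\hat g,\ \exp\{-|\omega|^2/2+t^\top Q(\omega)\}\big\rangle$$
is holomorphic on the convex tube $\{t\in\mathbb C^L:\|\sum_l(\operatorname{Re}t_l)M_l\|<1/2\}$. For small real $t$ it is a multiple of $E_{0,\Sigma}\,g$ with $\Sigma=I-2\sum_lt_lM_l$, and so it vanishes. It therefore vanishes on the whole tube, including all purely imaginary $t$.

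For imaginary $t$, the Schwartz seminorms of the exponential grow polynomially in $|t|$. We can thus integrate against the Fourier transform of any $F\in C_c^\infty(\mathbb R^L)$, and obtain
$$\big\langle\hat g,\ e^{-|\omega|^2/2}F(Q(\omega))\big\rangle=0. \tag{7}$$

If $Q(\omega)=Q(\omega')$, then $(\omega-\omega')^\top M(\omega+\omega')=0$ for all $M\in\mathcal L$, so $\omega'=\pm\omega$. The differential $u\mapsto(2\omega^\top M_lu)_l$ is injective for $\omega\ne0$, again because there is no pair. Also, $|\omega|^2$ is a linear function of $Q(\omega)$. Hence $Q$ induces a proper injective immersion, that is, a closed embedding, of $(\mathbb R^N\setminus\{0\})/\pm$ into $\mathbb R^L\setminus\{0\}$.

A compactly supported smooth function on a closed submanifold extends to one on the ambient manifold. Every even function in $C_c^\infty(\mathbb R^N\setminus\{0\})$ is therefore of the form $e^{-|\omega|^2/2}F(Q(\omega))$, and is annihilated by $\hat g$ by (7). Odd functions are annihilated because $\hat g$ is even. Thus $\hat g$ is supported at the origin, and $g$ is a polynomial. Being bounded with mean zero, it is zero.

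The statement on power follows because $-y$ has law (1) with $-\beta$ in place of $\beta$.

(b) This is a standard dimension count, as in [22, 24]. For unit vectors $u,v$, the analytic function $\theta\mapsto f(u,v,\theta)=u^\top M_\theta v$ is not identically zero. At each of its zeros, some derivative $\partial_\theta^af$ therefore vanishes and has nonzero gradient in $\theta$.

Consider the set of $(u,v,\theta_1,\dots,\theta_J)$ with $f(u,v,\theta_l)=0$ for all $l$. It is covered by countably many manifolds, each defined by $J$ equations $\partial_\theta^{a_l}f(u,v,\theta_l)=0$ with independent gradients. Their dimension is $2N-2+(s-1)J<sJ$, so their projections on $\mathbb R^{sJ}$ have measure zero. □

**Remark 2.** The order $L=o(r)$ is sharp for every integer $r\le N$. By (b) and a change of coordinates, there is a space $\mathcal L'$ of $r\times r$ matrices, of dimension at most $2r-1$, that contains $I_r$ and has no uncorrelated pair. Take $\mathcal L=\mathcal L'\oplus\mathbb RI_{N-r}$, $\Sigma_1=I$ and $\Gamma=I_r\oplus0$. The effective rank is $r$, and $L\le2r$. Averaging an exact test over the last $N-r$ coordinates, at a fixed variance, gives an exact test for $\mathcal L'$ with the same power. This power is at most $2\alpha$.

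The obstruction is specific to exactness. To see this, let $K=1$ and choose coordinates in which $\Sigma_1=I$. Let $S$ be the Frobenius projection of $xx^\top$ on $\mathcal L$, so that $y^\top Sy$ is a minimum norm quadratic estimator in the sense of [18].

**Proposition 2.** *Under Assumption 1 with $L=o(r^2)$, the test that rejects when $(x^\top y)^2>z_{1-\alpha/2}^2\,y^\top Sy$ satisfies (5), with the same uniformity and in probability over $x$. In particular, it has asymptotic size $\alpha$.*

**Proof.** Write $y=\beta x+y_0$. Then $E(y_0^\top Sy_0)=\operatorname{tr}(S\Sigma)=x^\top\Sigma x$ and $\operatorname{Var}(y_0^\top Sy_0)\le2\|\Sigma\|^2\|S\|_F^2$. Since $\beta^2|x|^2\le b_0^2\|\Sigma\|$, the terms $2\beta x^\top Sy_0$ and $\beta^2x^\top Sx$ are also $O_P(\|\Sigma\|\|S\|_F)$. As $x^\top\Sigma x\ge\|\Sigma\||x|^2/\kappa$, it suffices to show that $\|S\|_F/|x|^2\to0$.

Scale $x$ so that $\|\Gamma\|=1$, and take a Frobenius orthonormal basis $M_l$ of $\mathcal L$. By (4) and Bessel's inequality,
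$$E\|S\|_F^2=\sum_lE(x^\top M_lx)^2\le\|\Gamma\|_F^2+\mu L\le r+\mu L=o(r^2).$$
Finally, $|x|^2\ge r/2$ with probability tending to one, as in Theorem 1. □

## 5. Application to spatial covariance models

### 5.1. Mixtures of exponential kernels

All three regimes occur in a single spatial model. Let $E_\theta$ have entries $\exp(-\theta|p_i-p_j|)$. Consider the error covariance $\sigma^2I+\sum_{l\le J}\tau_l^2E_{\theta_l}$, with given $\theta_l>0$ and unknown positive variances.

**Corollary 1.** *Suppose that $X$ contains the intercept, that $q\le n/2$, and that the distances between the locations are positive and distinct. Let $w$ have i.i.d. entries from a fixed nondegenerate law with finite fourth moment. Take a working covariance in the model with $\sum_l\tau_l^2\le C\sigma^2$.*

*(i) If $J=o(n)$, the split sign-flip test is exact and satisfies (5) in probability.*

*(ii) If $J\ge2N-1$, then for almost every $(\theta_1,\dots,\theta_J)$ no test based on $y$ whose size is $\alpha$ throughout the model has power above $2\alpha$.*

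*(iii) If $J=o(n^2)$, the test of Proposition 2 satisfies (5) in probability.*

**Proof.** Here $L\le J+1$, and $\Gamma$ is a multiple of $I_N$. Thus
$$r\ge\sigma^2\operatorname{tr}\Sigma_1^{-1}\ge\sigma^2N^2/\operatorname{tr}\Sigma_1\ge cn,$$
which gives (i) and (iii).

For (ii), the functions $1$ and $e^{-\theta|p_i-p_j|}$, $i<j$, are linearly independent. The $E_\theta$ therefore span all symmetric matrices with constant diagonal. Any symmetric matrix can be given a zero diagonal by adding a matrix $\mathbf 1a^\top+a\mathbf 1^\top$, and $B^\top\mathbf 1=0$. Hence the $B^\top E_\theta B$ span all symmetric $N\times N$ matrices. The model is open in its span, so Theorem 4 applies. □

### 5.2. Matérn fields

A nonlinear family may span a very large space and still lie extremely close to a small one. Let $\theta=(\nu,H)$, with smoothness $\nu>0$ and a positive definite $d\times d$ matrix $H$ for range and anisotropy. It has $d_\theta=1+d(d+1)/2$ components. The Matérn correlation at lag $u$ is
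$$k_\theta(u)=\int_0^\infty t^{\nu-1}e^{-t-u^\top Hu/(4t)}dt\Big/\int_0^\infty t^{\nu-1}e^{-t}dt. \tag{8}$$
Its spectral density $g_\theta(\omega)$ is a smooth positive function of $\theta$ times $(1+\omega^\top H^{-1}\omega)^{-\nu-d/2}$.

Let $R_\theta$ have entries $k_\theta(p_i-p_j)$, and consider
$$\Sigma=\sigma^2B^\top(I+\tau R_\theta)B,\qquad\sigma^2>0,\quad(\tau,\theta)\in\Theta, \tag{9}$$
where $\Theta$ is a compact subset of $\{\tau>0,\ \nu>0,\ H\succ0\}$. On a bounded domain with $d\le3$, these parameters are not all consistently estimable [27].

**Theorem 5.** *Fix $\zeta\in(0,1)$. There is an adaptive split sign-flip test with the following properties.*

*(i) For all $n$, all locations, all $X$ and $w$, and all $\Sigma$ in (9),*
$$|E_{0,\Sigma}\varphi-\alpha|\le C\exp(-c\,n^{\zeta/d_\theta}),$$
*where $C$ and $c$ depend only on $\Theta$, $d$ and $\zeta$.*

*(ii) Suppose that Assumption 1 holds and that, for some $\zeta'>\zeta$ and all large $n$, $r(\Sigma)\ge n^{\zeta'}$ throughout (9). Then $E_{\beta,\Sigma}\varphi-\mathcal P(b)\to0$ at $\beta=b\,\mathcal I(\Sigma)^{-1/2}$, uniformly over (9) and $|b|\le b_0$, in probability over $x$.*

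**Proof.** Cover the admissible values of $\theta$ by finitely many closed boxes inside $\{\nu>0,H\succ0\}$. By (8), $k_\theta(u)$ is holomorphic on a complex neighborhood of each box, and bounded there uniformly in $u$. A function that is holomorphic and bounded near an interval has geometrically decreasing Chebyshev coefficients [23, Theorem 8.1]. We apply this in each variable and truncate below degree $\ell=\lceil n^{\zeta/d_\theta}\rceil$. This gives matrices $R'_\theta$, in a fixed space of dimension at most $C\ell^{d_\theta}$, whose entries are within $Ce^{-c\ell}$ of those of $R_\theta$.

Let $\mathcal L$ be spanned by $I$ and the matrices $B^\top R'_\theta B$, so that $L\le Cn^\zeta$. Replacing $R_\theta$ by $R'_\theta$ in (9) gives $\Sigma'\in\mathcal L$. Since $\Sigma\succeq\sigma^2I$,
$$\Delta:=\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_F\le Cne^{-c\ell}.$$
If $\Delta<1$, then $\Sigma'\in\mathcal L_+$. By [6, Theorem 1.1], normal laws with a common mean and covariances $\Sigma$ and $\Sigma'$ are then within $3\Delta/2$ in total variation. Proposition 1 now gives (i) for any split, after adjusting the constants.

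As working covariances we take the matrices (9) with $\sigma^2=1$ on a $(\log n)^{-2}$-net of $\Theta$, so that $K\le C(\log n)^{2d_\theta+2}$. We use the split of least defect.

Let $\nu_0$ be the least smoothness in $\Theta$, and let $(\tau',\theta')$ be a net point nearest to $(\tau,\theta)$. We have $|\nabla_\theta\log g_\theta(\omega)|\le C\log(2+|\omega|)$. Hence $\tau g_\theta/(\tau'g_{\theta'})=1+O(1/\log n)$ for $|\omega|\le n^{1/\nu_0}$. The remaining frequencies have spectral mass $O(n^{-2})$, so they contribute positive semidefinite matrices of trace $O(1/n)$, which the nugget absorbs.

It follows that $\Sigma$, and thus also $\Sigma'$, is within a factor $1+O(1/\log n)$ of a multiple of a working covariance. Theorem 3 applies to $\Sigma'$, with $\varepsilon=O(1/\log n)$. Since $\Delta\to0$ and $\mathcal I(\Sigma')/\mathcal I(\Sigma)\to1$, (ii) follows. □

It remains to check the condition on $r$ when the covariate is itself a spatial field.

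**Proposition 3.** *Suppose that the locations lie in a fixed bounded set, at mutual distances at least $cn^{-1/d}$, and that $q$ is bounded. Let $w$ be a fixed centered Gaussian Matérn field with smoothness $\nu_w<\nu_0+d/2$, where $\nu_0$ is the least smoothness in $\Theta$. Then, for large $n$ and uniformly over (9),*
$$r(\Sigma)\ge c\,n^{\min\{d,\ 2\nu+d-2\nu_w\}/(2\nu+d)} .$$
*Theorem 5(ii) therefore applies for all small enough $\zeta$.*

**Proof.** By eigenvalue interlacing, compression by $B$ lowers the effective rank by at most $q$. We may thus take $B=I$ and $\sigma^2=1$.

For $a\in\mathbb R^n$ put $\hat a(\omega)=\sum_ja_je^{i\omega^\top p_j}$. Let $G_\rho$ have entries $\exp(-\rho^2|p_i-p_j|^2/4)$, so that
$$a^\top G_\rho a=(\pi\rho^2)^{-d/2}\int|\hat a|^2e^{-|\omega|^2/\rho^2}d\omega .$$
The separation bounds the row sums, giving $\|G_\rho\|\le C(1+n\rho^{-d})$. Hence $\int_{|\omega|\le\rho}|\hat a|^2\le C(n+\rho^d)|a|^2$. Summing over dyadic shells gives, for $s\in\{\nu,\nu_w\}$ and $1\le\rho\le n^{1/d}$,
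$$\int_{|\omega|>\rho}|\hat a|^2|\omega|^{-2s-d}d\omega\le Cn\rho^{-2s-d}|a|^2. \tag{10}$$

Now set $\rho=n^{1/(2\nu+d)}$ and $\Lambda=\max(1,\rho^{2\nu-2\nu_w})$. For $|\omega|\le\rho$, the spectral density of $w$ is at most $C\Lambda g_\theta$. By (10), the higher frequencies contribute at most $C\Lambda I$ to $\Gamma$. Thus $\lambda_{\max}(\Sigma^{-1}\Gamma)\le C\Lambda$.

Let $\Pi$ project on the vectors orthogonal to all polynomials of degree less than $C_1\rho$, evaluated at the locations. Its kernel has dimension at most $C\rho^d$. For $a$ in its range and $C_1$ large, Taylor's formula gives $|\hat a(\omega)|\le n^{1/2}e^{-\rho}|a|$ for $|\omega|\le\rho$. Together with (10), this yields $a^\top\Sigma a\le C|a|^2$. The identity $u^\top\Sigma^{-1}u=\max_a(2a^\top u-a^\top\Sigma a)$ then gives $\Sigma^{-1}\succeq c\Pi$.

For $\rho'=C_2\rho$, comparison of the spectral densities gives $\Gamma\succeq c\,\rho'^{-2\nu_w}G_{\rho'}$. If $C_2$ and $n$ are large,
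$$\operatorname{tr}(\Pi G_{\rho'})\ge n-C\rho^d(1+n\rho'^{-d})\ge n/2 .$$
Therefore $\operatorname{tr}(\Sigma^{-1}\Gamma)\ge cn\rho^{-2\nu_w}=c\rho^{2\nu+d-2\nu_w}$. Dividing by $C\Lambda$ proves the bound. □

For Matérn fields, the slope is consistently estimable when $\nu_w<\nu+d/2$, and not when the reverse strict inequality holds [5]. The smoothness condition in Proposition 3 is thus the natural one.

## 6. Discussion

The eigen decomposition of [7] is one way of finding contrasts that are uncorrelated under the whole covariance model. Theorem 1 shows that, for the covariates considered here, enough such contrasts exist whenever the number of parameters is small compared with the effective rank. Theorem 4 shows that without at least one such pair no exact test is useful.

The results have several limits. Exactness uses Gaussian errors, or mixtures of Gaussian laws with covariances in $\mathcal L$. For other errors, (2) gives only the invariance of the variance under flips. Theorem 4 concerns size exactly $\alpha$, and does not exclude conservative or nearly exact tests, as Theorem 5 illustrates. For general $L=o(r)$, power is compared with that of a working score. Oracle power over a whole family is proved only when the family has a small net, as the Matérn family does.

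For a deterministic covariate the test remains exact, and its defect can be computed before seeing the response, but the defect need not be small. We have no efficient algorithm for the split of least defect when the law of the covariate is unknown, and we have not studied the tests by simulation. Finally, the best power of an exact test when $L/N$ tends to a constant in $(0,2)$ remains open.
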